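# Coverage error bounds for efficient score confidence regions in heteroscedastic partially linear single-index models with growing dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** Fang, Liu and Lu calibrated an empirical likelihood built on the efficient score by a normal limit, and asked how its coverage can be improved when the dimension $d$ grows. We determine, up to logarithmic factors, the smallest worst-case coverage error among all regions, possibly randomized, that agree to first order with the underlying score region. Suppose that the covariates are sub-Gaussian, the errors have bounded conditional moments of order $q>1$, the link has at least $\max\{2,(q-1)/2\}$ bounded derivatives, and $(\log n)^c\le d\le n/(\log n)^3$ for a suitable constant $c$. The optimal error is then $\min(1,\rho_n)^\kappa$, where $\rho_n=d^{-1/2}\min(n^{2-q},n^{2/q-1})$ and $\kappa$ is the Hermite rank of the rejection set. The two-sided region of Fang, Liu and Lu has $\kappa=2$, and the upper-tail region has $\kappa=1$. Thus the attainable accuracy improves with the dimension. For $4/3<q<2$, coverage can be made uniformly asymptotically exact if and only if $d$ exceeds $n^{4/q-2}$, again up to logarithms.

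## 1 Introduction

We observe $n$ independent copies of $(X,Z,Y)$ satisfying

$$Y=X^\top\beta+g(Z^\top\theta)+\varepsilon,\qquad E(\varepsilon\mid X,Z)=0. \tag{1}$$

Here $X\in\mathbb R^p$, $Z\in\mathbb R^r$, the link $g$ is unknown, and the error law may depend on $(X,Z)$. With $\theta_1=1$, the free parameter $\vartheta=(\beta^\top,\theta_{-1}^\top)^\top$ has dimension $d=p+r-1$.

Ma and Zhu (2013) derived the efficient score for $\vartheta$. Fang et al. (2018) used it to form an empirical log-likelihood ratio $\tilde l(\vartheta)$. For $d=o(n^{1/5})$ and errors with $4+\delta$ moments, they proposed the region

$$\{\vartheta:\ |\tilde l(\vartheta)-d|\le z_{\alpha/2}\sqrt{2d}\}. \tag{2}$$

In their simulations coverage deteriorates as $d$ increases. Their Remark 2 relates this to the bounds of Tsao (2004) and leaves its improvement open, and they later suggest a Bartlett adjustment.

In fixed dimension, Bartlett correction gives coverage error $O(n^{-2})$ under moment and smoothness conditions (DiCiccio et al. 1991). In growing dimension, normal limits for empirical likelihood were obtained by Hjort et al. (2009) and Chen et al. (2009). Shen and Xu (2026) reach $d=o\{(n/\log n)^{2/3}\}$ for sub-Gaussian scores. Zhilova (2026) shows that the worst-case error of the Gaussian approximation over balls is of order $\sqrt{d/n}$ under bounded directional fourth moments. For maxima, Koike (2024) found that high dimension can improve the accuracy of a wild bootstrap, and Preprint (2026) gives moment-dependent upper and lower bounds for several bootstrap procedures. All these results concern particular calibrations.

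The closest work on optimal accuracy is that of Hall and Jing (1995), who studied worst-case coverage error for a scalar mean under moment conditions. Calonico et al. (2022) carried this criterion over to Wald intervals in local polynomial regression. Romano and Wolf (2000) and Ramdas and Martinez-Taboada (2026) pursue the different aim of efficient sets whose coverage is at least nominal.

We ask how much any correction of (2) can achieve. Our lower bound holds whenever $d\to\infty$ and $d\le n$. A randomized region attains it up to logarithms under the conditions in the abstract. With sub-Gaussian covariates, four derivatives of $g$, and $4+\delta$ error moments, $0<\delta\le5$, the optimal error for (2) is

$$n^{-4-2\delta}d^{-1}$$

up to logarithms, for $(\log n)^c\le d\le n/(\log n)^3$. The loss of accuracy with growing dimension is therefore not inherent in the problem. When the error variance may be infinite, a sufficiently large dimension is even necessary for uniformly correct coverage.

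Section 2 states the bounds and constructs the region. Section 3 treats the two usual submodels. Assumptions and proofs are collected in the Appendix.

## 2 Methodology and main results

We use two classes of laws, defined precisely in the Appendix.

- Coverage is assessed over $\mathcal P_n$ (Assumptions 1–3). This class requires sub-Gaussian covariates, a smooth link and $E(|\varepsilon|^q\mid X,Z)\le C_0$. It imposes no variance model.
- First-order behaviour is assessed over a regular subclass $\mathcal R_n$ (Assumption 4). There, as in Fang et al. (2018), $\operatorname{var}(\varepsilon\mid X,Z)=v(\eta)$ for a low-dimensional variable $\eta$ of known form.

For a regular law put $U=Z^\top\theta$, $w=1/v(\eta)$, and

$$D=(X^\top,g'(U)Z_{-1}^\top)^\top,\qquad m(U)=\frac{E(wD\mid U)}{E(w\mid U)}.$$

The efficient score is $\xi=w\varepsilon\{D-m(U)\}$. Let $V=E\xi\xi^\top$ and $J=V^{-1/2}w\{D-m(U)\}$, and define

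$$T_n^*=\frac{1}{n\sqrt{2d}}\sum_{i\ne j}\xi_i^\top V^{-1}\xi_j .$$

This off-diagonal statistic, of the type used by Bai and Saranadasa (1996) and Chen and Qin (2010), is asymptotically standard normal as $d\to\infty$.

Normal limits for empirical likelihood rest on the expansion $\tilde l=n\bar\xi^\top V^{-1}\bar\xi+o_p(\sqrt d)$. Whenever it holds and $d=o(n)$, we have $(\tilde l-d)/\sqrt{2d}=T_n^*+o_p(1)$, because the diagonal terms sum to $d+O_p(d/\sqrt n)$. We therefore take $T_n^*$ as the benchmark. Our proofs do not use the expansion.

Let $G\sim N(0,1)$, and let $B$ be a fixed finite union of intervals with $P(G\in B)=\alpha\in(0,1)$.

**Definition 1** A sequence of possibly randomized regions $I_n$ is a *correction of type $B$* if

$$\sup_{P\in\mathcal R_n}P\big[\,1\{\vartheta\notin I_n\}\ne 1\{T_n^*\in B\}\,\big]\to0, \tag{3}$$

where $\vartheta$ is the true parameter. Its coverage error is

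$$\operatorname{err}(I_n)=\sup_{P\in\mathcal P_n}|P(\vartheta\in I_n)-(1-\alpha)|.$$

Any Bartlett, bootstrap or other adjustment that preserves first-order behaviour is included. The region need not be computed from $\tilde l$.

Let $H_j$ be the monic Hermite polynomials. The *Hermite rank* $\kappa$ of $B$ is the least $j\ge1$ with $E\{1_B(G)H_j(G)\}\ne0$. Equivalently, $P(G+\lambda\in B)-\alpha$ has a zero of order $\kappa$ at $\lambda=0$. The upper-tail set $(z_\alpha,\infty)$ has rank 1. The set $\{|x|>z_{\alpha/2}\}$ used in (2) has rank 2. Put

$$\rho_n=d^{-1/2}\min\{n^{2-q},\,n^{2/q-1}\}.$$

**Theorem 2.1** *Let $q>1$, $d\to\infty$ and $d\le n$. Let $P_n\in\mathcal R_n$ have conditionally normal errors with $E(|\varepsilon|^q\mid X,Z)\le C_0/2$. If the probability in (3) tends to zero along this one sequence, then for all large $n$,*

$$\operatorname{err}(I_n)\ge c\,\min\{1,\rho_n/\log n\}^{\kappa},$$

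*where $c>0$ depends only on $B$, $q$ and $C_0$. The bound remains true if $\mathcal P_n$ is restricted to laws that have the same parameter, link and covariate distribution as $P_n$, and a proportional variance function.*

We next construct a region that nearly attains this bound. Set

$$b=\frac1{\log n},\quad k=\lceil\log^2n\rceil,\quad K=\lceil(\log n)^{c_1}\rceil,\quad K'=\lceil\sqrt K\rceil,$$

where $c_1$ is a large constant depending on $\kappa$. Reserve four pilot samples of size $n_0=\lfloor n/\log n\rfloor$. Divide the remaining data into $K+2K'+1$ folds of the largest possible common size $N$, so that $KN/n\to1$. For a candidate $\vartheta$, write $U_i=Z_i^\top\theta$ and $R_i=Y_i-X_i^\top\beta$. Let $[x]_M$ denote $x$ clipped to $[-M,M]$.

*Step 1 (nuisance functions).* Use the four pilot samples in turn, with windows of half-width $b$.

1. Obtain $\hat g$ and $\hat g'$ by local linear regression of $R$ on $U$, and clip both to $[-C_0,C_0]$. Let $\hat D$ be $D$ with $\hat g'$ in place of $g'$.
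2. Let $\hat v$ be the local average of $\{R-\hat g(U)\}^2$ given $\eta$, clipped to $[C_0^{-1},C_0]$. Put $\hat w=1/\hat v$.
3. Let $\hat m$ be the $\hat w$-weighted local average of $\hat D$ given $U$, projected onto the ball of radius $C_0$.
4. Let $\hat V$ be the average of $\hat w(\hat D-\hat m)(\hat D-\hat m)^\top$, with eigenvalues below $C_0^{-1}$ raised to $C_0^{-1}$.

An undefined local estimate is given any value in its allowed range. Put $\hat J=\hat V^{-1/2}\hat w\{\hat D-\hat m(U)\}$.

*Step 2 (truncation).* Using one fold, let $M$ be the least element of $\{2^j\sqrt N:j\ge0\}$ such that $\sum_i\min(R_i^2/M^2,1)\le k$.

*Step 3 (fold scores).* Partition the line into bins of length $k/N$. In each remaining fold, group the observations by the bin containing $U_i$, and define a block-diagonal orthogonal projection $\Pi$. On a bin with at most $k^2$ observations, $\Pi$ takes residuals from the least squares fit of a polynomial in $U$ of degree less than $s$, the smoothness in Assumption 2. On other bins $\Pi$ is zero. This is a form of differencing (Yatchew 1997). The score of the fold is

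$$\zeta=\frac1M\sum_{i,j}\hat J_i\,\Pi_{ij}\,[R_j]_M+b\,\Gamma,$$

where $\Gamma$ is a fresh vector of $d$ independent random signs.

*Step 4 (normalization).* Pair off $2K'$ folds, and let $\hat\sigma^2$ be the average of $(\zeta^\top\zeta')^2$ over these pairs. From the last $K$ folds form the symmetric matrix $\Omega$ with

$$\omega_{jj}=0,\qquad \omega_{jl}=\frac{\sqrt2\,\zeta_j^\top\zeta_l}{K\hat\sigma}\quad(j\ne l),$$

taking $\Omega=0$ if $\hat\sigma=0$. For a pair $S=\{j,l\}$ write $\omega_S=\omega_{jl}$, and let $T=\sum_S\omega_S$.

*Step 5 (correction).* For an ordered tuple $\mathbf S=(S_1,\dots,S_\kappa)$ of disjoint pairs, let $T_{\mathbf S}$ be the sum of $\omega_S$ over pairs $S$ disjoint from all of them. For a function $h$ define

$$\Psi_h=\sum_{\mathbf S}\omega_{S_1}\cdots\omega_{S_\kappa}\,h(T_{\mathbf S}). \tag{4}$$

Let $\mathcal Ah(x)=xh(x)-h'(x)$. Lemma A.3 provides a smooth approximation $f$ to $1_B$ and a bounded solution $h$ of $\mathcal A^\kappa h=f-\alpha$. Put

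$$\phi(\vartheta)=\begin{cases}\alpha+\Psi_h,&|\alpha+\Psi_h-f(T)|\le b^2,\\ f(T),&\text{otherwise.}\end{cases}$$

Then $\phi\in[0,1]$ for large $n$. With an independent uniform variable $u_0$ on $(0,1)$, the region is

$$\hat I_n=\{\vartheta:\phi(\vartheta)\le u_0\}.$$

**Theorem 2.2** *Let $q>1$, let the link smoothness satisfy $s\ge\max\{2,(q-1)/2\}$, and suppose that $(\log n)^{c_1}\le d\le n/(\log n)^3$. Then $\hat I_n$ is a correction of type $B$, and for all large $n$,*

$$\operatorname{err}(\hat I_n)\le(\log n)^C\rho_n^{\kappa},$$

*where $C$ depends only on $B$, $q$, $s$ and $C_0$.*

The construction rests on two properties of (4). First, given the preliminary estimates, the factors of each summand are independent. Hence $E\Psi_h$ carries the factor $|E\zeta|^{2\kappa}$, whatever the skewness or kurtosis of the errors. Second, $\alpha+\Psi_h$ is close to $f(T)$ outside an event of probability smaller than every power of $n$.

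The operator $\mathcal A$ and the deletion of summands come from Stein (1972). Building similar tests by differentiation goes back to Wijsman (1958), and unbiased estimators of zero under moment restrictions were described by Hoeffding (1977). The lower bound combines the rare outliers of Bahadur and Savage (1956) with the spherical mixtures familiar from Ingster and Suslina (2003).

The laws required in Theorem 2.1 exist, for example, when $\eta=Z^\top\theta$ and $C_0$ is large. Take $\theta=(1,0,\dots,0)^\top$, $g=\sin$ and standard normal errors. Let all covariates be independent, with $Z_1$ uniform on $[0,1]$ and the others uniform on $[-1,1]$.

**Corollary 2.3** *Assume the conditions of Theorem 2.2, and suppose that $\mathcal R_n$ contains laws as in Theorem 2.1. Up to powers of $\log n$, the smallest coverage error of a correction is as follows.*

| Error moments | Upper-tail region | Two-sided region (2) |
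|---|---|---|
| $q\ge2$ | $n^{2-q}d^{-1/2}$ | $n^{4-2q}d^{-1}$ |
| $1<q<2$ | $\min(1,n^{2/q-1}d^{-1/2})$ | $\min(1,n^{4/q-2}d^{-1})$ |

*In particular, let $1<q<2$. If $d\le n^{4/q-2}/(\log n)^2$, no correction has error tending to zero. If $d\ge n^{4/q-2}(\log n)^{C'}$ with $C'$ large enough, then $\operatorname{err}(\hat I_n)\to0$. The latter range is nonempty when $q>4/3$.*

*Remark 1* Outliers too rare to be observed can shift the apparent mean of the standardized score by a vector $\mu_0$. This moves $T_n^*$ by $n|\mu_0|^2/\sqrt{2d}$, which explains the benefit of a large dimension. The greater accuracy available to (2) reflects the flatness of its power curve at the null. It is not a reason to prefer (2) to the upper-tail region.

*Remark 2* The region $\hat I_n$ shows that the lower bound is attainable. Its logarithmic factors are large, and we make no claim about its performance at moderate sample sizes. We do not determine the exact power of $\log n$.

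## 3 Two special cases: partially linear models and single-index models

When $r=1$, model (1) becomes $Y=X^\top\beta+g(Z)+\varepsilon$. Here $D=X$ and $d=p$, and no derivative of $g$ has to be estimated.

**Theorem 3.1** *In the partially linear model, let $\eta=Z$, let $C_0$ be large enough, and assume the conditions of Theorem 2.2 with $d=p$. Up to powers of $\log n$, the optimal coverage error among corrections of type $B$ for $\beta$ is*

$$\min\{1,\ p^{-1/2}n^{2-q},\ p^{-1/2}n^{2/q-1}\}^\kappa .$$

When $p=0$, we obtain $Y=g(Z^\top\theta)+\varepsilon$, with $D=g'(U)Z_{-1}$ and $d=r-1$.

**Theorem 3.2** *In the single-index model, let $\eta=Z^\top\theta$, let $C_0$ be large enough, and assume the conditions of Theorem 2.2 with $d=r-1$. The conclusion of Theorem 3.1 holds for $\theta_{-1}$, with $r-1$ in place of $p$.*

In both models the lower bound holds with $g$ known. Under the stated smoothness, ignorance of the link therefore costs at most a logarithmic factor.

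## Appendix

A law means a specification of $\vartheta$, $g$ and the distribution of $(X,Z,\varepsilon)$. Fix $q>1$, an integer $s\ge2$ and $C_0\ge1$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $\|\cdot\|_k$ for the $L^k$ norm, and $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm.

**Assumption 1** $\|a^\top(X^\top,Z^\top)^\top\|_{\psi_2}\le C_0|a|$ for every $a$.

**Assumption 2** $\sup_{u\in\mathbb R}|g^{(j)}(u)|\le C_0$ for $0\le j\le s$.

**Assumption 3** $E(\varepsilon\mid X,Z)=0$ and $E(|\varepsilon|^q\mid X,Z)\le C_0$.

**Assumption 4**

(a) $E(\varepsilon^4\mid X,Z)\le C_0$ and $E(\varepsilon^2\mid X,Z)=v(\eta)$. Here $\eta$ is a known function of $(X,Z,\vartheta)$ of fixed dimension, and $v$ is $C_0$-Lipschitz with values in $[C_0^{-1},C_0]$.

(b) Each of $U$ and $\eta$ is supported on a box with side lengths in $[C_0^{-1},C_0]$, and has a density there with values in $[C_0^{-1},C_0]$.

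(c) In Euclidean norm, $m$ is bounded by $C_0$ and is $C_0$-Lipschitz. The eigenvalues of $V$ are at least $C_0^{-1}$.

Assumptions 1–3 define $\mathcal P_n$, and Assumptions 1–4 define $\mathcal R_n$. They are not identical to those of Fang et al. (2018). In particular, we require sub-Gaussian covariates. Below, $c$ and $C$ denote constants that do not depend on $n$, $d$ or the law.

We use two published results repeatedly. The first is that martingale differences $d_j$ satisfy

$$\Big\|\sum_jd_j\Big\|_k^2\le(k-1)\sum_j\|d_j\|_k^2,\qquad k\ge2 \tag{5}$$

(Rio 2009). Suppose that $F_{i_1\dots i_\nu}$ is a function of $\nu$ distinct members of a family of $K$ independent variables, with mean zero in each argument when the others are fixed. Splitting by the order of the indices and applying (5) $\nu$ times gives

$$\Big\|\sum F_{i_1\dots i_\nu}\Big\|_k\le \nu!\,(kK)^{\nu/2}\max\|F_{i_1\dots i_\nu}\|_k. \tag{6}$$

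The second is Theorem 1 of Hall (1984). For i.i.d. $\zeta_i$ and a symmetric degenerate kernel $F_n$, put $\tilde F_n(x,y)=EF_n(\zeta_1,x)F_n(\zeta_1,y)$. If $(E\tilde F_n^2+n^{-1}EF_n^4)/(EF_n^2)^2\to0$, then $\sum_{i<j}F_n(\zeta_i,\zeta_j)$, divided by its standard deviation, tends in law to $N(0,1)$.

For $F_n(x,y)=x^\top y$ and centred isotropic vectors with bounded directional fourth moments, this ratio is $O(d^{-1}+n^{-1})$. In particular, $T_n^*\to N(0,1)$ in law along any sequence of regular laws with $d\to\infty$.

The first two lemmas serve both bounds. For a symmetric $K\times K$ matrix $\Omega$ with zero diagonal, define $T$ and $\Psi_h$ as in Section 2, and let $y=\Omega\mathbf 1$ be its vector of row sums.

**Lemma A.1** *Let $\lambda\ge1$ and $\lambda^{3\kappa+1}K^{-1/2}\le\epsilon\le1$. Suppose that*

$$\max|\omega_{jl}|\le\lambda/K,\qquad \max|y_j|\le\lambda/\sqrt K, \tag{7}$$

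$$\|\Omega\|+\big|\|\Omega\|_F^2-2\big|+\big||y|^2-2\big|\le\epsilon. \tag{8}$$

*Then*

$$|\Psi_h-\mathcal A^\kappa h(T)|\le C_\kappa\,\epsilon\,(1+|T|)^\kappa\max_{0\le\nu\le2\kappa+1}\|h^{(\nu)}\|_\infty .$$

*Proof* We first bound sums indexed by graphs. For a connected multigraph $\mathcal G$ with $\nu$ edges, $3\le\nu\le3\kappa$, let

$$t(\mathcal G)=\sum_{i}\ \prod_{\text{edges }ab}\omega_{i(a)i(b)},$$

where $i$ runs over all maps from the vertices to $\{1,\dots,K\}$. We claim that

$$|t(\mathcal G)|\le3\epsilon. \tag{9}$$

A loop makes the sum zero. Otherwise, summing over the label of a leaf produces a factor $y_j$. By (7),

$$|t(\mathcal G)|\le\lambda^\nu\prod_{a:\ \deg a\ge2}K^{1-\deg(a)/2},$$

which is at most $\epsilon$ if some degree exceeds two. In the remaining case $\mathcal G$ is a path or a cycle. Then $t(\mathcal G)$ equals $y^\top\Omega^{\nu-2}y$ or $\operatorname{tr}\Omega^\nu$, and (8) gives (9).

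For $S=\{j,l\}$ put $\Delta_S=y_j+y_l-\omega_{jl}$. This is the sum of $\omega_{S'}$ over pairs $S'$ that meet $S$. Also put $\chi(S,S')=\sum_{j\in S,l\in S'}\omega_{jl}$. For disjoint pairs,

$$T-T_{\mathbf S}=\sum_a\Delta_{S_a}-\sum_{a<a'}\chi(S_a,S_{a'})=:\Delta(\mathbf S),$$

and $|\Delta(\mathbf S)|\le C\lambda/\sqrt K$. Taylor's formula gives

$$\Psi_h=\sum_{\nu=0}^{2\kappa}\frac{(-1)^\nu}{\nu!}h^{(\nu)}(T)B_\nu+O\big(\lambda^{3\kappa+1}K^{-1/2}\|h^{(2\kappa+1)}\|_\infty\big),$$

where

$$B_\nu=\sum_{S_1,\dots,S_\kappa}\ \prod_{a<a'}\{1-\iota(S_a,S_{a'})\}\ \prod_a\omega_{S_a}\ \Delta(\mathbf S)^\nu .$$

The sum now runs over all tuples of pairs, and $\iota$ is the indicator that two pairs intersect.

Expand the first product and the power. In each resulting term, link $a$ and $a'$ if a factor $\iota$ or $\chi$ involves both. The sum factorizes over the clusters so formed.

The indicator $\iota$ is a fixed polynomial in Kronecker deltas, and each $y_j$ is a pendant edge. Hence each cluster contributes a fixed linear combination of sums $t(\mathcal G)$ with $\mathcal G$ connected. The number of edges is the size of the cluster plus its number of factors $\Delta_S$ and $\chi$. By (9), a cluster with at least three edges contributes $O(\epsilon)$.

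Only three kinds of cluster remain:

- A singleton with no further factor contributes $T$.
- A singleton with one factor $\Delta_S$ contributes $\sum_S\omega_S\Delta_S=|y|^2-\|\Omega\|_F^2/2=1+O(\epsilon)$.
- Two indices joined only by $-\iota$ contribute $-\sum_S\omega_S\Delta_S=-1+O(\epsilon)$.

For $\nu\le\kappa$, there are $\kappa!/(\kappa-\nu)!$ ways to assign the $\nu$ factors to distinct singletons. Summing over partitions of the other indices into singletons of weight $T$ and pairs of weight $-1$ gives $H_{\kappa-\nu}(T)$. Thus

$$B_\nu=\frac{\kappa!}{(\kappa-\nu)!}H_{\kappa-\nu}(T)+O\{\epsilon(1+|T|)^\kappa\},$$

with no main term when $\nu>\kappa$. Finally, with $\varphi$ the standard normal density, Leibniz's rule gives

$$\mathcal A^\kappa h=(-1)^\kappa\frac{(h\varphi)^{(\kappa)}}{\varphi}=\sum_{\nu=0}^\kappa(-1)^\nu\binom\kappa\nu H_{\kappa-\nu}\,h^{(\nu)}. \qquad\square$$

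**Lemma A.2** *Let $k\ge2$ and $L\ge1$ be arbitrary. Let $\zeta_1,\dots,\zeta_K$ be i.i.d. centred vectors in $\mathbb R^d$ with covariance $\Sigma$. Assume that $\|a^\top\zeta_1\|_{2k}\le L|a|$ for all $a$, and that $\sigma:=\|\Sigma\|_F\ge\sqrt d/L$. Put $\omega_{jl}=\sqrt2\,\zeta_j^\top\zeta_l/(K\sigma)$ for $j\ne l$, and $L_1=Ck^2L^6$. Then:*

1. *The $L^k$ norms of $K\omega_{jl}$, $\sqrt K\,y_j$ and $T$ are at most $L_1$.*
2. *The $L^k$ norms of $\|\Omega\|^2$, $\|\Omega\|_F^2-2$ and $|y|^2-2$ are at most $L_1\min(K,d)^{-1/2}$.*

*Proof* We have $\||\zeta_1|\|_{2k}\le L\sqrt d$ and $\|\Sigma\|\le L^2$. Conditioning on one vector gives $\|\omega_{jl}\|_{2k}\le\sqrt2L^3/K$. Part 1 follows from (5) and (6).

The mean of $\|\Omega\|_F^2$ is $2(K-1)/K$. Each of its $K$ Doob martingale differences has $L^k$ norm at most $CL^6/K$, so (5) gives the bound for $\|\Omega\|_F^2-2$.

For distinct $i,j,l$ write

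$$\omega_{ij}\omega_{il}=u_{jl}+u_{ijl},\qquad u_{jl}=\frac{2\,\zeta_j^\top\Sigma\zeta_l}{(K\sigma)^2}.$$

Both kernels have mean zero in each of their arguments, and

$$\|u_{jl}\|_k\le 2L^6K^{-2}d^{-1/2},\qquad\|u_{ijl}\|_k\le4L^6K^{-2}.$$

Since $|y|^2-\|\Omega\|_F^2=(K-2)\sum u_{jl}+\sum u_{ijl}$, inequality (6) gives the bound for $|y|^2-2$.

For $j\ne l$ we have $(\Omega^2)_{jl}=(K-2)u_{jl}+\sum_iu_{ijl}$. Its $L^k$ norm is at most $C\sqrt kL^6K^{-1}\min(K,d)^{-1/2}$. Diagonal entries of $\Omega^2$ have norm at most $CL^6/K$. Now use $\|\Omega\|^2\le\|\Omega^2\|_F$ and Minkowski's inequality. $\square$

### Proof of Theorem 2.1

Let $\phi$ be the conditional probability, given the data, that $I_n$ excludes the parameter of $P_n$. Take $v$ and $J$ from $P_n$, and write $\varepsilon=v^{1/2}e$ and $W=v^{1/2}J$. Then $EWW^\top=I$, the vector $W$ is sub-Gaussian, and $V^{-1/2}\xi=We$. We change only the conditional law of $e$.

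*The perturbations.* Let $\bar F$ be the standard normal law conditioned on $[-\log n,\log n]$ and rescaled to variance one. Its total variation distance from $N(0,1)$ is $o(1/n)$. For constants $\Lambda\ge1$ and $0<c_0\le1$, define, in this proof only,

$$M=\Lambda\max(n^{1/2},n^{1/q}),\qquad\pi=c_0M^{-q},\qquad\gamma=\frac{\pi M}{\sqrt{1-\pi}}.$$

Let $F_0=(1-\pi)\bar F+\pi(\delta_M+\delta_{-M})/2$, and put

$$\ell_1(e)=\frac{e\,1(|e|<M)}{\sqrt{1-\pi}},\qquad\ell_2(e)=\operatorname{sign}(e)\,1(|e|=M),\qquad\ell=\gamma\ell_1-\ell_2 .$$

The function $\ell$ is odd, and $|\ell|\le1$ on the support of $F_0$ for large $n$. Moreover,

$$\int e\,\ell\,dF_0=0,\qquad\int\ell^2dF_0=\gamma^2+\pi.$$

For $|x|\le1$, the measure $(1+x\ell)F_0$ is therefore a probability law with mean zero. Under it, $|e|$ has the same distribution as under $F_0$. Fix $c_0$ so small that these laws satisfy Assumption 3 for large $n$. They all have the same variance.

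Let $P_0$ be the law under which $e\sim F_0$ independently of the covariates. For small constants $c_2,c_3>0$ put

$$\tau^2=\min\Big\{\frac{c_2}{\log n},\ \frac{c_3\sqrt d}{n\gamma^2}\Big\},\qquad x_n=\frac{n\gamma^2\tau^2}{\sqrt d}.$$

Then $x_n\le c_3$ and $x_n\asymp\min(1,\rho_n/\log n)$. For a unit vector $a$ and $|t|\le1$, the law with $P_0$-density $1+[t\tau a^\top W]_1\,\ell(e)$ belongs to the restricted class in the theorem.

Removing the clipping changes this measure by at most $Ce^{-c/\tau^2}$ in total variation norm. Since $x_n$ is bounded below by a power of $n$, a small $c_2$ makes the change in the $n$-fold product $o(x_n^\kappa)$. Average over $a$ uniform on the unit sphere. The even polynomial

$$\mathcal Q(t)=E_aE_0\Big[\phi\prod_{i=1}^n\{1+t\tau a^\top W_i\,\ell(e_i)\}\Big]=\sum_{j\ge0}\pi_jt^{2j}$$

then satisfies

$$\sup_{|t|\le1}|\mathcal Q(t)-\alpha|\le\operatorname{err}(I_n)+o(x_n^\kappa). \tag{10}$$

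*An upper bound for $\pi_\kappa$.* Let $a'$ be an independent copy of $a$. By the Cauchy–Schwarz inequality and orthogonality,

$$\pi_j^2\le\binom n{2j}\{\tau^2(\gamma^2+\pi)\}^{2j}E(a^\top a')^{2j}\le\Big\{\frac{n\tau^2(\gamma^2+\pi)}{\sqrt d}\Big\}^{2j}.$$

As $M^2\ge n$, we have $(n\tau^2\pi/\sqrt d)^2\le x_n$. Hence $|\pi_j|\le(2\sqrt{x_n})^j$. For $c_3\le1/16$, this gives $\sum_{j>2\kappa}|\pi_j|\le C_\kappa x_n^{\kappa+1/2}$. All norms on polynomials of degree at most $4\kappa$ are equivalent, so (10) yields

$$|\pi_\kappa|\le C_\kappa\{\operatorname{err}(I_n)+x_n^{\kappa+1/2}\}+o(x_n^\kappa). \tag{11}$$

*A lower bound for $\pi_\kappa$.* The moment formula for the uniform law on the sphere gives

$$\pi_\kappa=\frac{\tau^{2\kappa}}{\kappa!\,d(d+2)\cdots(d+2\kappa-2)}\,E_0\Big[\phi\sum_{\mathbf S}\prod_{\{i,j\}\in\mathbf S}W_i^\top W_j\,\ell(e_i)\ell(e_j)\Big], \tag{12}$$

where $\mathbf S$ runs over ordered $\kappa$-tuples of disjoint pairs in $\{1,\dots,n\}$. Substitute $\ell=\gamma\ell_1-\ell_2$, and collect terms according to the set $O$ of indices that carry $\ell_2$. If $|O|=\nu$, these terms sum to

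$$(-1)^\nu\gamma^{2\kappa-\nu}\,G_O\prod_{i\in O}\ell_2(e_i),$$

where $G_O$ does not involve $(e_i)_{i\in O}$.

Each summand of $G_O$ has second moment $d^\kappa$, and summands covering different index sets are orthogonal. Thus $E_0G_O^2\le C_\kappa n^{2\kappa-\nu}d^\kappa$. Since $E_0|\ell_2|=\pi$, the sets of size $\nu\ge1$ together contribute at most

$$C_\kappa\gamma^{2\kappa}n^\kappa d^{\kappa/2}(\sqrt n\,\pi/\gamma)^\nu\le C_\kappa\gamma^{2\kappa}n^\kappa d^{\kappa/2}/\Lambda \tag{13}$$

to the expectation in (12).

The empty set contributes $\gamma^{2\kappa}(n\sqrt{d/2})^\kappa E_0(\phi\Psi_1)$. Here $\Psi_1$ is (4) with $h\equiv1$, for the matrix of Lemma A.2 with $K=n$, $\zeta_i=W_i\ell_1(e_i)$ and $\Sigma=I$. The preceding second moment bound gives $E_0\Psi_1^2\le C_\kappa$.

Lemma A.2 applies with $L=Ck$ for every $k$. Taking $k=2$ shows that (8) holds with probability tending to one, for some $\epsilon\to0$. Taking $k=\lceil\log^2n\rceil$ and a union bound gives (7) with $\lambda$ a power of $\log n$. Also $T\to N(0,1)$ in law under $P_0$, by Hall's theorem. Lemma A.1 therefore gives $\Psi_1-H_\kappa(T)\to0$ in probability. By uniform integrability,

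$$E_0\{1_B(T)\Psi_1\}\to E\{1_B(G)H_\kappa(G)\}\ne0 .$$

Under $P_n$ we have $T=T_n^*/(1-\pi)$ with probability tending to one, so the hypothesis implies $E_{P_n}|\phi-1_B(T)|\to0$. The samples from $P_n$ and $P_0$ are within $n\pi+o(1)\le\Lambda^{-1}+o(1)$ in total variation. The Cauchy–Schwarz inequality now gives

$$\big|E_0(\phi\Psi_1)-E\{1_B(G)H_\kappa(G)\}\big|\le C_\kappa\Lambda^{-1/2}+o(1).$$

Choose $\Lambda$ large, depending only on $B$. Together with (12) and (13), this shows that $|\pi_\kappa|\ge c_Bx_n^\kappa$ for large $n$. Finally, choose $c_3$ so small that the term $x_n^{\kappa+1/2}$ in (11) can be absorbed. Then $\operatorname{err}(I_n)\ge cx_n^\kappa$. $\square$

Three more lemmas are needed for Theorem 2.2. From now on $b,k,K,N,M$ are as in Section 2, and the procedure is evaluated at the true parameter.

**Lemma A.3** *For large $n$ there are smooth functions $f$ and $h$ such that $cb\le f\le1-cb$, $\mathcal A^\kappa h=f-\alpha$, and $\|h^{(\nu)}\|_\infty\le C_\nu b^{-2\nu}$ for all $\nu\ge0$. Moreover, $f\to1_B$ uniformly outside any neighbourhood of the boundary of $B$.*

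*Proof* Let $f_0$ be a mollification of $1_B$ at scale $b^2$. For $0\le j<\kappa$, the numbers $a_j=E[\{f_0(G)-\alpha\}H_j(G)]$ are $O(b^2)$. Choose fixed, compactly supported smooth functions $\chi_0,\dots,\chi_{\kappa-1}$ with $E\{\chi_i(G)H_j(G)\}=1(i=j)$ for $i,j<\kappa$. Polynomials multiplied by a bump function suffice. Put

$$f=\alpha+(1-b)\Big(f_0-\alpha-\sum_{j<\kappa}a_j\chi_j\Big).$$

This function has the stated range and limit. Also $f-\alpha$ is orthogonal under $N(0,1)$ to polynomials of degree less than $\kappa$. Define

$$h(x)=\frac1{(\kappa-1)!}\int_0^\infty t^{\kappa-1}\{f(x+t)-\alpha\}\,e^{-xt-t^2/2}\,dt .$$

Then $(-1)^\kappa(h\varphi)^{(\kappa)}=(f-\alpha)\varphi$, which is the required equation. For $x\ge0$, differentiation under the integral gives the bounds. By orthogonality, the same integral over the whole line vanishes. For $x<0$ we may therefore use minus the integral over $(-\infty,0)$ and argue in the same way. $\square$

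**Lemma A.4** *For every law in $\mathcal P_n$ and every value of the pilot samples, $\|a^\top\hat J\|_{\psi_2}\le C|a|$. If $d\le n/(\log n)^3$, then uniformly over $\mathcal R_n$,*

$$\sup_{|a|=1}E\big[\{a^\top(\hat J-J)\}^2\mid\text{pilot samples}\big]=o_p(1).$$

*Proof* The first claim follows from Assumption 1 and the clipping in Step 1.

Consider a regular law. A window centred in the support has probability at least a negative power of $\log n$, and at least $cb$ in the case of $U$. By Hoeffding's inequality, with probability $1-O(1/n)$ it contains at least half its expected number of points. With the same probability, the sample variance of $U$ in a $U$-window is at least $cb^2$. The estimators are bounded, so the exceptional events add $O(1/n)$ to their mean squared errors.

On a window, $g$ differs from its tangent by at most $Cb^2$. Hence $\hat g$ and $\hat g'$ have mean squared error $O(b^2)$, uniformly in their argument. Given the first pilot sample and the covariates, $\{R-\hat g(U)\}^2$ has mean $v(\eta)+(\hat g-g)^2(U)$ and bounded variance. So $\hat v$ and $\hat w$ also have mean squared error $O(b^2)$.

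Given that $U$ lies in the window at $u$, unit linear forms of the covariates have second moment at most $C\log(1/b)$, by Assumption 1. Before projection, $\hat m(u)-m(u)$ is the window average of $\hat w\{\hat D-m(u)\}$ divided by a number not less than $C_0^{-1}$. We have $E[w\{D-m(U)\}\mid U]=0$, and $m$ is Lipschitz. Bounding the mean of the window average by the Cauchy–Schwarz inequality and adding its total variance gives

$$\sup_uE|\hat m(u)-m(u)|^2\le C\log(1/b)\Big(b^2+\frac d{n_0b}\Big)\to0 .$$

It follows that $\hat w^{j}(\hat D-\hat m)$ and $w^{j}(D-m)$, for $j=1/2$ and $j=1$, differ by $o_p(1)$ in conditional $L^2$, uniformly over unit directions. The sample second moment matrix of $n_0\ge d$ i.i.d. vectors with bounded sub-Gaussian norm has operator norm error $O_p(\sqrt{d/n_0})$ (Vershynin 2012, Remark 5.40). Hence $\|\hat V-V\|=o_p(1)$. The claim follows because the eigenvalues of $V$ are bounded below. $\square$

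**Lemma A.5** *Let $s\ge\max\{2,(q-1)/2\}$. Under any law in $\mathcal P_n$, with probability at least $1-e^{-k/4}$ the level $M$ satisfies*

$$N\,E\{\min(R^2/M^2,1)\mid M\}\le2k, \tag{14}$$

*where $R$ is a fresh observation. Given the pilot samples and such an $M$, the mean $\mu$ and covariance $\Sigma$ of a fold score satisfy, with $L=Ck^{5/2}$,*

$$\|a^\top(\zeta-\mu)\|_{2k}\le L|a|,\qquad\|\Sigma\|_F\ge b^2\sqrt d,\qquad|\mu|^2\le(\log n)^C\sqrt d\,\rho_n .$$

*Proof* The left side of (14) decreases to zero as a function of $M$. If (14) fails, then at the largest grid point where it fails, the empirical sum of Step 2 is at most $k$ while its mean exceeds $2k$. Chernoff's inequality bounds this probability by $e^{-k/4}$.

The term $b\Gamma$ gives $\Sigma\succeq b^2I$, which proves the second bound.

For the first bound, fix a unit vector $a$, put $c_i=a^\top\hat J_i$, and write $F=a^\top(\zeta-b\Gamma)=\sum_{\mathcal B}F_{\mathcal B}$ as a sum over bins. Since $\Pi$ is a projection that vanishes on bins with more than $k^2$ points,

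$$\sum_{\mathcal B}F_{\mathcal B}^2\le k^2\max_ic_i^2\cdot\Xi,\qquad\Xi=\sum_i\min(R_i^2/M^2,1).$$

Suppose temporarily that the number of observations in the fold is Poisson with mean $N$. The $F_{\mathcal B}$ are then independent. We have $\|\max|c_i|\|_{4k}\le CN^{1/(4k)}\sqrt k\le C\sqrt k$. By (14), $Ee^{\Xi}\le e^{Ck}$, so $\|\Xi\|_{2k}\le Ck$. Symmetrization and Khintchine's inequality give $\|F-EF\|_{2k}\le Ck^{5/2}$.

The Poisson count equals $N$ with probability at least $1/(e\sqrt N)$. Conditioning on this event multiplies the norm by at most $(e\sqrt N)^{1/(2k)}\le2$, and recentring costs a further factor 2. Adding $b\,a^\top\Gamma$ proves the first bound.

For the third bound, put $\Delta_i=E([R_i]_M-R_i\mid X_i,Z_i)$, so that $|\Delta_i|\le C$. Assumption 3 and (14) give $P(|R|>M)\le C\min(N^{-q/2},k/N)$. By Hölder's inequality,

$$E|\Delta_i|\le C\epsilon_N,\qquad\epsilon_N=\min(N^{-q/2},k/N)^{1-1/q}.$$

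Now

$$a^\top\mu=M^{-1}E\sum_i(\Pi c)_i\{g(U_i)+\Delta_i\},\qquad|(\Pi c)_i|\le k\max_j|c_j|.$$

Within each bin, $g$ may be replaced by its Taylor remainder, which is at most $C(k/N)^s$ in absolute value. Another application of Hölder's inequality gives

$$E\big(\max_j|c_j|\,|\Delta_i|\big)\le C\sqrt k\,\epsilon_N^{1-1/k}\le C\sqrt k\,\epsilon_N.$$

Since $M\ge\sqrt N$, we obtain $|\mu|^2\le Ck^3N\{(k/N)^{2s}+\epsilon_N^2\}$. The condition on $s$ implies $N^{1-2s}\le\min(N^{2-q},N^{2/q-1})$, and $n/N$ is bounded by a power of $\log n$. The third bound follows. $\square$

### Proof of Theorem 2.2

*Coverage.* Fix a law in $\mathcal P_n$, and condition on the pilot samples and on an $M$ satisfying (14). The centred fold scores satisfy the hypotheses of Lemma A.2. The resulting $L_1$ is bounded by a power of $\log n$ that does not depend on $c_1$. Write $\sigma=\|\Sigma\|_F$.

Once $c_1$ is fixed, we may assume that $\rho_n\le(\log n)^{-C'}$ with $C'$ as large as we wish. Otherwise the asserted bound exceeds one for a suitable $C$. Lemma A.5 then gives, for two different folds,

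$$\|\zeta_j^\top\zeta_l-(\zeta_j-\mu)^\top(\zeta_l-\mu)\|_{2k}\le2L|\mu|+|\mu|^2\le K^{-4}\sigma. \tag{15}$$

The square of the centred inner product has mean $\sigma^2$ and $L^k$ norm at most $L^6\sigma^2$. By (5), (15) and Markov's inequality, with probability at least $1-e^{-k}$,

$$|\hat\sigma^2/\sigma^2-1|\le CL_1K^{-1/4}. \tag{16}$$

Condition also on such a $\hat\sigma$.

Apply Lemma A.2 to the centred scores of the last $K$ folds, noting that $d\ge K$. Combine it with (15), (16), Markov's inequality and a union bound. Outside an event of probability $CK^2e^{-k}$, the matrix $\Omega$ satisfies (7) and (8) with

$$\lambda=CL_1,\qquad\epsilon=CL_1K^{-1/4},$$

and $|T|\le CL_1$. For $c_1$ large enough, depending only on $\kappa$, Lemmas A.1 and A.3 then give

$$|\alpha+\Psi_h-f(T)|\le CL_1^{\kappa+1}K^{-1/4}b^{-4\kappa-2}\le b^2 .$$

Thus $\phi=\alpha+\Psi_h$ outside the exceptional event.

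The $\kappa+1$ factors in each summand of (4) depend on disjoint sets of folds, and so are independent. It follows that $\|\Psi_h\|_2\le(\log n)^C$ and

$$|E\Psi_h|\le K^{2\kappa}\|h\|_\infty\Big(\frac{\sqrt2\,|\mu|^2}{K\hat\sigma}\Big)^\kappa\le(\log n)^C\rho_n^\kappa .$$

By the Cauchy–Schwarz inequality, the exceptional event changes $E\phi$ by at most $(\log n)^Ce^{-k/2}$. Removing the conditioning costs at most $2e^{-k/4}$. Both quantities are smaller than every power of $n$. Since $P(\vartheta\notin\hat I_n)=E\phi$, the coverage bound follows.

*First-order equivalence.* Take any sequence of regular laws. As $ER^2\le C$, Markov's inequality shows that $M=\sqrt N$ with probability $1-O(1/k)$. Condition on this event and on the pilot samples. By the fourth moment bound,

$$[R_i]_M=g(U_i)+\varepsilon_i+\Delta_i+\varepsilon_i',$$

where $|\Delta_i|\le CN^{-3/2}$, and $\varepsilon_i'$ has conditional mean zero and conditional variance at most $C/N$. In particular,

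$$|\mu|^2\le CN\{(k/N)^{2s}+N^{-3}\}\le n^{-1}.$$

So (15) holds, and (16) holds with probability tending to one, whatever the value of $\rho_n$.

For each fold let $\zeta^*=N^{-1/2}\sum_iJ_i\varepsilon_i$, which is centred with covariance $I$. For a unit vector $a$ put $c_i=a^\top\hat J_i$ and $c_i^*=a^\top J_i$. The decomposition above gives

$$E\{a^\top(\zeta-\zeta^*)\}^2\le\frac CN\Big\{E|c-c^*|^2+E|(I-\Pi)c^*|^2\Big\}+o(1).$$

The contribution of $|c-c^*|^2$ is $o_p(1)$ by Lemma A.4, uniformly in $a$. For the other term, note that $E(J\mid U)=0$ and that $\Pi$ depends only on the $U_i$. Hence

$$E|(I-\Pi)c^*|^2=E\sum_i(1-\Pi_{ii})c_i^{*2}\le C\{N\,E\operatorname{tr}(I-\Pi)\}^{1/2}.$$

By Assumption 4(b), $O(N/k)$ bins meet the support of $U$. A given observation lies in a bin with more than $k^2$ points with probability $O(1/k)$. Therefore $E\operatorname{tr}(I-\Pi)=O(N/k)$, and

$$\|E(\zeta-\zeta^*)(\zeta-\zeta^*)^\top\|=o_p(1). \tag{17}$$

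It follows that $\|\Sigma-I\|=o_p(1)$ and, by (16), that $\hat\sigma^2/d\to1$ in probability. By (15), centring the fold scores changes $T$ by $o_p(1)$. For different pairs $\{j,l\}$, the variables

$$(\zeta_j-\mu)^\top(\zeta_l-\mu)-\zeta_j^{*\top}\zeta_l^*$$

are orthogonal, and by (17) their second moments are $o_p(d)$. Thus

$$T=\frac{\sqrt{2/d}}K\sum_{j<l}\zeta_j^{*\top}\zeta_l^*+o_p(1).$$

Up to the factor $n/(KN)\to1$, the main term consists of all but a vanishing fraction of the orthogonal summands of $T_n^*$. So $T-T_n^*\to0$ in probability.

Finally, $|\phi-f(T)|\le b^2$, the statistic $T_n^*$ is asymptotically normal, and $B$ has finite boundary. Lemma A.3 gives $E|\phi-1_B(T_n^*)|\to0$, which is (3). $\square$

Corollary 2.3 follows by inserting $\kappa=1$ and $\kappa=2$ and solving for $d$. The proofs above, and the example preceding the corollary, allow $r=1$ or $p=0$. This proves Theorems 3.1 and 3.2.
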